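# Fitting Finite-State Grammars to Stochastic Examples in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding a stochastic regular grammar, probabilistic automaton, or hidden Markov model of a given size whose likelihood on $L$ letters of data is within a factor $1-\epsilon$ of the global maximum. For every fixed size, we solve it in expected time $L\cdot\mathrm{polylog}(L/\epsilon)$ whenever the data come from a finite-state or rapidly forgetting process. For automata on arbitrary text, we show that the exponent of $L$ must grow with the size of the model, unless the Exponential Time Hypothesis fails.

## 1 Introduction

Angluin [2] studied what a learner gains when its examples are drawn at random instead of being supplied, as in Gold's model [9], in an arbitrary order. With no assumption on the distribution, it gains only the use of a coin. A distribution from a suitably computable list, however, can be identified in the limit. This covers the stochastic grammars of Horning [10] and of Van der Mude and Walker [20]. Her procedure searches through the list, and she closed by asking what such results imply when learning must be finite and computationally tractable.

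For finite-state models, Abe and Warmuth [1] showed that the obstacle is computation. A polynomial sample suffices, and learning comes down to finding a model of nearly maximum likelihood. They proved that this is hard, even for two states, when the alphabet is part of the input. Kearns et al. [13] showed that learning is at least as hard as learning noisy parities when the number of states is part of the input. For a model with $m$ parameters and $L$ letters of data, exhaustive search takes time $L^{O(m)}$.

Faster methods have needed further assumptions. The Baum–Welch algorithm [4] is a local search, and its guarantees require a good starting point [21]. Clark and Thollard [6] learn deterministic automata with distinguishable states. Mossel and Roch [16] and Hsu, Kakade, and Zhang [11] learn hidden Markov models whose matrices are well conditioned. Kakade, Krishnamurthy, Mahajan, and Zhang [12] allow the learner conditional queries. Without such conditions the likelihood is irregular, even when two states are fitted to independent observations [8].

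We ask whether the randomness of the examples is by itself enough to remove $m$ from the exponent of $L$, and we show that it is. We give a deterministic algorithm that always returns a model of nearly maximum likelihood. On the output of any finite-state source its expected time is $L$ times a power of $\log L$, where the power depends only on the sizes of the source and the model. The source may be singular, periodic, reducible, or arbitrarily slow to mix, and it need not belong to the class being fitted.

It follows that all stochastic regular grammars of a fixed size can be learned in variation distance in time nearly linear in the mean sentence length. To our knowledge, no earlier algorithm for either unrestricted problem has a polynomial running time whose degree is independent of the size. We also show that on arbitrary text the exponent of exhaustive search is optimal, up to a constant factor, already for two states.

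## 2 Preliminaries

### 2.1 Sources and grammars

Let $\Sigma$ be an alphabet of $s\ge2$ letters, and let $n\ge2$. An *$n$-state source* $\theta$ consists of a probability row vector $\alpha$ and nonnegative $n\times n$ matrices $M_a$, $a\in\Sigma$, whose sum is stochastic. In state $x$ it emits $a$ and moves to $y$ with probability $M_a(x,y)$. We regard $\theta$ as a point with $m=n^2s+n$ coordinates. For $w=a_1\cdots a_t$ let $M_w=M_{a_1}\cdots M_{a_t}$. The *likelihood* of $w$ is
$$P_\theta(w)=\alpha M_w\mathbf 1 .$$

A *hidden Markov model* is a source with $M_a(x,y)=T(x,y)b_y(a)$, where $T$ is stochastic and each $b_y$ is a distribution on $\Sigma$. A *stochastic regular grammar* has productions $x\to ay$ and $x\to\lambda$, and a start nonterminal drawn from $\alpha$. Its independent sentences, each followed by a marker $\#$, form the output of a source with $M_\#(x,y)=\Pr(x\to\lambda)\alpha(y)$.

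A process $X_1X_2\cdots$ *forgets in $g$ steps*, where $g\geq1$, if there is a fixed law on infinite sequences with the following property. Given any past $X_1\cdots X_t$, $t\ge0$, the conditional law of $X_{t+g+1}X_{t+g+2}\cdots$ is within total variation distance $1/8$ of it. Such a process need not have finitely many states.

### 2.2 The training problem

The input to the *training problem* is $n$, a number $\epsilon\in(0,1/2]$, a bound $L$, and a word $w$ of length at most $L$. The output is an $n$-state source with rational entries whose likelihood is at least $(1-\epsilon)\max_\theta P_\theta(w)$. The problem is defined in the same way for the two subclasses above.

Time is measured in bit operations on a random access machine. Logarithms are natural, and constants in $O(\cdot)$ are absolute. For a matrix, $\|A\|$ is the largest absolute row sum. For an array, $|z|$ is the largest absolute value of an entry. A *factor* of a word is a nonempty block of consecutive letters.

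### 2.3 Two facts about polynomials

The first fact is due to Warren and others; see [15, Section 6.2]. The second is due to Renegar [17].

**Theorem 1** *Any $k$ real polynomials of degree at most $D$ in $m$ variables realize at most $(O(kD))^m$ sign vectors in $\{-,0,+\}^k$.*

**Theorem 2** *Let a subset of $[0,1]^m$ be defined by $k$ polynomial equations and inequalities of degree at most $D\geq2$, with integer coefficients of $b$ bits. In time $(kD)^{O(m)}b^{O(1)}$ one can decide whether it is empty and, if it is not, find a rational point within $2^{-b}$ of one of its points.*

## 3 Arbitrary text

The Exponential Time Hypothesis implies that $k$-cliques in $N$-vertex graphs cannot be detected in time $f(k)N^{o(k)}$ for any computable $f$ [5]. We transfer this bound to the training problem.

**Theorem 3** *Detecting a $k$-clique reduces in polynomial time to the training problem with $n=2$, $\epsilon=1/2$, and $s=k+5$. Hence, under the Exponential Time Hypothesis, two-state sources cannot be trained in time $f(s)L^{o(s)}$.*

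### 3.1 Removing the normalization

Let $\Gamma$ be an alphabet not containing $0$ or $1$. A *test* is a triple $(v,x,y)$, where $v$ is a nonempty word over $\Gamma$ and $x,y\in\{1,2\}$. For a list of tests $(v_j,x_j,y_j)$ and arbitrary nonnegative $2\times2$ matrices $A=(A_a)_{a\in\Gamma}$, let
$$\Psi(A)=\sum_j\log A_{v_j}(x_j,y_j)-\sum_{a,x,y}A_a(x,y).$$

**Lemma 4** *From a list of tests of total length $T\ge|\Gamma|$ one can construct, in time $T^{O(1)}$, a word $w$ over $\Gamma\cup\{0,1\}$ and an integer $Q$ such that, over two-state sources,*
$$\max_\theta\log P_\theta(w)=\max_A\Psi(A)-T\log Q+O(1).$$

*Proof.* Let $Q$ be a sufficiently large even constant times $T^6$, and suppose there are $p$ tests. If $M_0$ and $M_1$ are the matrix units $E_{12}$ and $E_{21}$, then the words $0,1,01,10$ give all four matrix units. Let $z_j$ be the word giving $E_{y_jx_{j+1}}$, where $y_0=x_{p+1}=1$. Put
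$$w=(01)^Qz_0v_1z_1\cdots v_pz_p .$$

The maximum of $\Psi$ is attained, and setting all entries to $1$ shows that it is at least $-4T$. By scaling, the entries of a maximizer $A$ sum to $T$. Set $M_a=A_a/Q$ for $a\in\Gamma$, give the remaining probability to $M_0(1,2)$ and $M_1(2,1)$, and start in state $1$. This source has log-likelihood $\Psi(A)-T\log Q-O(T^2/Q)$.

Conversely, take an optimal source. By the bound just proved, $\|M_{01}\|$ and $\|M_{0101}\|$ are at least $1-\delta$, where $\delta=O(T\log Q/Q)$. So one state, say $1$, emits $0101$ with probability at least $1-\delta$, and the other emits $1$ with probability at least $1-\delta$. It follows that $M_0$ and $M_1$ are within $O(\delta)$ of $E_{12}$ and $E_{21}$.

Let $\delta_x\le\delta$ be the probability that state $x$ emits a letter of $\Gamma$, and put $A_a=QM_a$. Then $\|M_{01}\|\le(1-\delta_1)(1-\delta_2)$, so
$$\|M_{01}\|^Q\le\exp\Big(-\sum_{a,x,y}A_a(x,y)\Big).$$
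For some $\xi=O(\sqrt\delta)$ we have, entrywise,
$$M_{z_j}\le(e_{y_j}+\xi\mathbf 1)(e_{x_{j+1}}+\xi\mathbf 1)^{\mathsf T}.$$
Obtain $A'$ from $A$ by adding $8\xi Q\delta$ to every entry. The entries of $A$ are at most $Q\delta$, so $(e_x+\xi\mathbf 1)^{\mathsf T}A_v(e_y+\xi\mathbf 1)\le A'_v(x,y)$ for every test. The total amount added is $O(TQ\delta^{3/2})=O(1)$. Hence $\log P_\theta(w)\le\Psi(A')-T\log Q+O(1)$. □

### 3.2 Encoding a clique

We name the vertices by a Sidon set, a device used by Froese, Grillo, Hertrich, and Stargalla [7] for related problems about piecewise linear functions.

*Proof of Theorem 3.* Assume that $2\le k\le N$ and that the graph has an edge. Give vertex $v\in\{0,\dots,N-1\}$ the name $2Nv^2+v$. The sum of two names determines the unordered pair. Let $S_1$ be the set of names, $S_2$ the set of sums along edges, and $S_3=S_1-S_1$. For $Y\in\mathbb R^k$ let
$$H(Y)=\sum_i\mathrm{dist}(Y_i,S_1)^2+\sum_{i<j}\Big(\mathrm{dist}(Y_i+Y_j,S_2)^2+\mathrm{dist}(Y_i-Y_j,S_3)^2\Big).$$
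A clique gives a zero of $H$. If $H(Y)<1/9$, the names nearest to the $Y_i$ form a clique.

For a finite set $S$ of integers, $z^2-\mathrm{dist}(z,S)^2=\max_{t\in S}(2tz-t^2)$. Twice this function equals
$$\sum(t'-t)\,|2z-t-t'|+2(\min S+\max S)z+\text{constant},$$
where the sum is over consecutive elements $t<t'$ of $S$. The cross terms of the squares cancel, and therefore
$$-2H(Y)=\sum_{j=1}^J\lambda_j\Big|\kappa_{j0}+\sum_{i=1}^k\kappa_{ji}Y_i\Big|+\sum_{i=1}^k\gamma_iY_i-2(2k-1)\sum_{i=1}^kY_i^2+\text{constant}.\tag{1}$$
Here the $\lambda_j$ are positive, and $J$ and all coefficients are integers of magnitude $N^{O(1)}$.

*The tests.* Let $W$ be a large integer constant times $J$, and let $Z$ be an integer to be chosen below. Take $\Gamma=\{a_0,\dots,a_k,\sigma,b\}$. The *main* entries are the diagonal entries of each $A_{a_i}$, the off-diagonal entries of $A_\sigma$, and all entries of $A_b$. Each main entry $e$ has a target value $c_e$. The targets of $A_{a_0}(1,1)$ and $A_{a_0}(2,2)$ are $Z^4+Z^3$ and $Z^4$. All other targets are $c=8(2k-1)WZ^2$. Write
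$$Y_i=Z\log\big(A_{a_i}(1,1)/A_{a_i}(2,2)\big),\qquad 0\le i\le k.$$

Let $u_j$ be the concatenation over $i$ of $a_i^{\kappa_{ji}}$ when $\kappa_{ji}\ge0$, and of $\sigma a_i^{-\kappa_{ji}}\sigma$ otherwise. The *long tests* are two copies of each $(b\,u_j^{\lambda_jWZ}\,b,1,1)$.

Suppose that only main entries are nonzero, and that those of $A_b$ are within a factor $2$ of one another. Each long test is then a sum of two monomials. Since $2\log(e^p+e^q)=p+q+|p-q|+O(1)$, the long tests contribute
$$\sum_ed_e\log A_e+W\sum_j\lambda_j\Big|\sum_{i=0}^k\kappa_{ji}Y_i\Big|+O(J),\tag{2}$$
where the $d_e$ are nonnegative integers bounded by their total length. For each main entry $e$, add $t_e$ one-letter tests of that entry, where the integers $t_e$ are defined by the identity
$$\sum_e(t_e+d_e)\log A_e=\sum_ec_e\log A_e+W\sum_{i=1}^k\gamma_iY_i.\tag{3}$$

There is a $\Lambda=N^{O(1)}$, independent of $Z$, such that $\Lambda Z$ bounds the total length of the long tests plus $\max_e|t_e-c_e|$. Enlarge $\Lambda$ to exceed $16kW\max S_1$, the number of entries, and a large constant. Put $Z=\Lambda^{10}$. Then every $t_e$ is positive, and the list has total length $N^{O(1)}$.

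*The maximizer is near the targets.* At a maximizer, $A_e\,\partial\Psi/\partial A_e=0$ for every entry. Thus $A_e$ equals its number of one-letter tests plus a weighted average of its degrees in the monomials of the product of the long tests. So each main entry is within $\Lambda Z$ of its target, and every other entry is at most $\Lambda Z$.

Let $\omega$ be the sum of these other entries. Divide each letter's matrix by its smallest target. The matrix of $u_j$ is then within $O(|u_j|\omega/Z^2)$ of the diagonal matrix obtained by deleting the other entries, and that matrix has norm at least $1/2$. The norm of a power of a diagonal matrix is the power of its norm. Hence the deletion lowers the contribution of the long tests by at most $O(J)+O(\Lambda\omega/Z)$, while it saves $\omega$. At a cost of $O(J)$, we may therefore assume that only main entries are nonzero.

*The value of the maximum.* For main entries within $\Lambda Z$ of their targets, put $x_e=\log(A_e/c_e)$. Then $Y_0=1+O(1/Z)$ and
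$$c_e\log A_e-A_e=c_e\log c_e-c_e-c_ex_e^2/2+O(\Lambda^3/Z).$$
Moreover,
$$\sum_ec_ex_e^2/2\ \ge\ \frac{c}{4Z^2}\sum_{i=1}^kY_i^2=2(2k-1)W\sum_{i=1}^kY_i^2 .$$
Equality holds when $A_{a_i}=c\,\mathrm{diag}(e^{Y_i/2Z},e^{-Y_i/2Z})$ for $i\ge1$ and the remaining main entries equal their targets. If the $Y_i$ are names, this choice is within $\Lambda Z$ of the targets.

By (1)–(3), there is a number $\Psi_0$, computable to within $1$ in polynomial time, with the following property. If there is a clique, then $\max\Psi\ge\Psi_0-O(J)$. Otherwise $\max\Psi\le\Psi_0-2W/9+O(J)$. By Lemma 4 and the choice of $W$, a source with half the maximum likelihood distinguishes the two cases. □

## 4 Stochastic examples

Fix an integer $K$ between $C_0(m+\log(L/\epsilon))$ and twice that number, where $C_0$ is a sufficiently large constant. In particular $n\le\sqrt K$. Our main result is the following.

**Theorem 5** *There is a deterministic algorithm that solves the training problem on every input and has the following expected running times. Let $w$ be a prefix, of length at most $L$, of a random sequence.*

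*(a) If the sequence is the output of a source with $n_0$ states, the expected time is $L\cdot K^{O(n^2m^3+n_0nm^2)}$.*

*(b) If the sequence forgets in $g$ steps, the expected time is $L\cdot(gK)^{O(n^2m^3)}$.*

*The algorithm is given neither $n_0$ nor $g$. The same holds for training hidden Markov models and stochastic regular grammars.*

### 4.1 Motivation: Two coins

Consider a model that tosses one of two coins, with biases $p$ and $p'$, and rarely exchanges them. On an evenly mixed stretch with $i$ heads and $j$ tails, its log-likelihood is roughly the larger of two smooth functions. There is a crease along the curve
$$i\log\frac p{p'}+j\log\frac{1-p}{1-p'}=0.$$
An arbitrary text may contain many long stretches with different ratios $i/j$, and so may put creases almost anywhere. Section 3 used this freedom.

On stochastic text the log odds between the coins perform a random walk. The time needed to decide between the coins depends on $(p,p')$, but its order of magnitude hardly depends on where we start reading. We group the parameters by this order of magnitude. Each group can then be cut into polylogarithmically many pieces, on each of which the log-likelihood is nearly a polynomial of low degree.

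With $n$ states there are up to $n$ alternatives, which are eliminated on different time scales. We count the surviving alternatives by means of determinants.

### 4.2 Volumes

Let $\Omega=[e^{-K},1]^m$. The matrices $M_u=M_u^\theta$ and the number $P_\theta(w)$ are defined for all $\theta\in\Omega$, normalized or not. Add two letters $\vdash$ and $\dashv$, with $M_\vdash=\mathbf 1\alpha$ and $M_\dashv=\mathbf 1\mathbf 1^{\mathsf T}$. Then $P_\theta(w)=M_{\vdash w\dashv}(1,1)$.

Let $\wedge^rA$ be the matrix of $r\times r$ minors of $A$, and put
$$V_r(A)=\|\wedge^rA\|,\qquad v_r(A)=V_r(A)/\|A\|^r .$$
Thus $v_1=1$ and $v_{n+1}=0$. By the Cauchy–Binet formula, $V_r$ is submultiplicative. Since $\|a_1\wedge\dots\wedge a_r\|_1\le\prod\|a_i\|_1$, we have $v_r\le1$, and $V_r$ is $r$-Lipschitz on matrices of norm at most $1$.

We use three facts, valid for $\theta\in\Omega$ and nonempty $u$.

* **(F1)** The entries of $M_u$ are within a factor $e^{2K}$ of one another. Only the first and last letters see the row and column indices.
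* **(F2)** If $u'$ is a factor of $u$, then $v_r(M_u)\le e^{4nK}v_r(M_{u'})$. Indeed, (F1) gives $\|M_{u_1u_2}\|\ge e^{-2K}\|M_{u_1}\|\|M_{u_2}\|$.
* **(F3)** Multiplying a matrix on both sides by positive diagonal matrices, each with diagonal entries within a factor $e^{2K}$, changes $v_r$ by a factor of at most $e^{4nK}$.

Two points of $\Omega$ are *close* if the logarithms of their coordinates differ by at most $e^{-K^3}$. A quantity is *negligible* if it is at most $e^{-K^3+O(K)}$. At close points, for words of length at most $L+2$, the values of $\log M_u(x,y)$ differ negligibly. So do the values of $v_r(M_u)$.

### 4.3 Uniform words

Assign to each $\theta\in\Omega$ a close point $\bar\theta$ from a fixed set of at most $e^{K^4}$ points. Let
$$F_{\theta,r}=\{u\text{ nonempty}:v_r(M_u^{\bar\theta})<e^{-3K^2}\}.$$
A word *avoids* a set if none of its factors belongs to the set.

Let $\Pi$ be a partition of $\Omega$ and let $B\ge2$. A word is *$(\Pi,B)$-uniform* if the following holds for all $r\le n$ and all $\theta,\theta'$ in the same cell: every factor that avoids $F_{\theta,r}$ is a concatenation of at most $B$ words, each of which avoids $F_{\theta',r}$ or is a single letter. Prefixes inherit this property, and adding $\vdash$ and $\dashv$ increases $B$ by at most $2$.

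The next lemma is the only place where Theorem 5 uses the randomness of the data.

**Lemma 6** *In case (a) of Theorem 5 there is a partition $\Pi$ with $K^{O(nn_0)}$ cells such that, with probability at least $1-e^{-K^5}$, the first $L$ letters are $(\Pi,K^{O(n_0)})$-uniform. In case (b) the same holds with $K^{O(n)}$ cells and $B=gK^{O(1)}$.*

*Proof.* Consider case (a). We may assume $n_0\le e^K$, since every word is uniform when $B\ge L$. Fix a state $q$ of the true source. An *excursion* is the word emitted between successive visits to $q$. By the strong Markov property, the complete excursions within the first $L$ letters are an initial segment of an independent, identically distributed sequence of words. To define the whole sequence, truncate an excursion after $L$ letters, and use independent copies after a truncation or if $q$ is never visited.

Fix a set $F$. Starting at any excursion, a *run* is the shortest sequence of consecutive excursions whose concatenation does not avoid $F$, cut off after $L+1$ excursions. The lengths of successive runs are independent and identically distributed. Let $\tau=\tau_q(F)$ be the largest power of two such that a run has length at least $\tau$ with probability at least $1/2$. There are at most $K$ possible values of $\tau$.

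Put $\kappa=K^6$. From any given starting excursion, each of the following fails with probability $e^{-\Omega(\kappa)}$.

1. If $2\tau\le L+1$, the concatenation of the next $2\kappa\tau$ excursions does not avoid $F$.
2. The next $8\kappa$ runs contain at least $2\kappa\tau$ excursions.

For the first statement, each of $\kappa$ disjoint groups of $2\tau$ excursions avoids $F$ with probability at most $1/2$. The second follows from the Chernoff bound. By a union bound, with probability at least $1-e^{-K^5}$ both hold for all $q$, all sets $F_{\theta,r}$, and the first $L$ starting excursions.

Partition $\Omega$ according to the numbers $\tau_q(F_{\theta,r})$. Let $\theta,\theta'$ share a cell, and take a factor avoiding $F_{\theta,r}$. Cut it at its first and last visits to $q$, if there are any. The middle part has fewer than $2\kappa\tau$ excursions, by statement 1 or because there are at most $L$ in all. By statement 2 it is covered by $8\kappa$ runs for $F_{\theta',r}$. A run without its last excursion avoids that set.

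Thus the factor splits into at most $16\kappa+2$ pieces, each of which avoids $F_{\theta',r}$ or has no visit to $q$ in its interior. Apply the same argument, with the next state, to the pieces of the second kind. After all $n_0$ states have been used, such pieces are single letters. This proves (a).

In case (b), define $\tau$ from the fixed law in the definition of forgetting, with letters in place of excursions. Skip $g$ letters before each group or run. Given the past, a group fails to avoid $F$ with probability at least $3/8$ when $2\tau\le L+1$, and a run has length at least $\tau$ with probability at least $3/8$. With the same union bound, an avoiding factor has length less than $\kappa(2\tau+g)$ and is covered by $8\kappa$ runs and their gaps. This gives at most $8\kappa(g+2)$ pieces. □

### 4.4 Long products

Let $R=K^{c_1}$, for a sufficiently large integer constant $c_1$. A map of any number of complex variables is *admissible* if it is analytic for $|z|<1/R$, is real at real points, and has all components bounded by $1$ there.

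The next lemma concerns a long product in which each factor leaves at most $r$ alternatives, and $r$ alternatives survive the whole product. For matrices $P_1,\dots,P_N$ and an array $h=(h_t(x,y))$, write
$$P_t^h(x,y)=P_t(x,y)e^{h_t(x,y)},\qquad P^h_{a,b}=P^h_{a+1}\cdots P^h_b .$$

**Lemma 7** *Let $1\le r\le n$ and $N\le e^K$. Let $P_1,\dots,P_N$ be stochastic $n\times n$ matrices whose entries are at least $e^{-5K}$ and are dyadic rationals of $K^{O(1)}$ bits. Suppose that*
$$V_{r+1}(P_t)\le e^{-K^2/2}\ \text{ for all }t,\qquad V_r(P_1\cdots P_N)\ge e^{-3K^2}.$$
*Then there are admissible maps $f=(f_t^i(h))_{t\le N,\,i\le r}$ and $G=(G_{xy}(h,\psi))_{x,y\le n}$, with $|f(h)|=O(|h|)$, that have the following properties. Put*
$$\Phi_t^i(h)=\sum_{\tau\le t}\big(f_\tau^i(h)-f_\tau^1(h)\big),$$
*and let $h$ be real with $|h|<1/R$.*

*(a) If $|\Phi(h)|<1/R$, then*
$$\log P^h_{0,N}(x,y)=\log(P_1\cdots P_N)(x,y)+\sum_tf_t^1(h)+G_{xy}(h,\Phi(h)).$$

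*(b) If $v_r(P^h_{a',b'})\ge e^{-5K^2}$ whenever $a\le a'<b'\le b$, then $|\Phi_b^i(h)-\Phi_a^i(h)|\le K^{O(1)}$ for all $i$.*

*(c) After preprocessing in time $NK^{O(n)}$, the maps $f$ and $G$ can be evaluated at real points to $b$ bits in time $N(bK)^{O(1)}$.*

The essential point is that the radius $1/R$ is only polylogarithmically small, although $N$ may be as large as $L$. The proof is in the Appendix.

### 4.5 Computing with polynomials

Fix a rational *base point* $\theta^0\in\Omega$ of $K^{O(1)}$ bits. We compute in levels $j=0,\dots,J$, where now $J=4n+1$. Put
$$D_j=K^{2j},\qquad\eta_j=e^{-K^2+2Kj}\le e^{-K^2/2}.$$
The computation defines sets $\Omega=U_0\supseteq U_1\supseteq\cdots$. A *function of level $j$* is a real function on $U_j$. It is stored as a polynomial in $\theta$, of degree at most $D_j$ and with dyadic coefficients, that is within $\eta_j$ of it on $U_j$. The rules are as follows.

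* The functions of level $0$ are $\theta_e/\theta^0_e-1$, one for each coordinate $e$.
* A *step* of level $j$ applies an admissible map $G$ to a vector $z$ of functions of level $j$, called its *inputs*.
* $U_{j+1}$ consists of the points of $U_j$ at which the stored polynomial of every input to every step of level $j$ has absolute value at most $1/(4R)$.
* A function of level $j+1$ is a signed sum of at most $e^K$ terms. Each term is a constant of magnitude at most $e^K$, a function of level $j$, or a component of $G\circ z$ for a step of level $j$.

The following lemma supplies the polynomials that these rules require.

**Lemma 8** *Suppose that the map $G$ of a step of level $j$ has at most $T$ inputs and components, and can be evaluated at real points to $b$ bits in time $T(bK)^{O(1)}$. In time $TK^{O(nm)}$ one can compute polynomials of degree at most $D_{j+1}$ that are within $e^K\eta_j$ of the components of $G\circ z$ on $U_{j+1}$. All stored coefficients have $K^{O(n)}$ bits.*

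*Proof.* Let $p$ be the vector of stored polynomials of the inputs, and let $\tilde G$ be the Taylor polynomial of $G$ of degree $K^2$ at $0$. We compute $\tilde G\circ p$.

Apply Cauchy's estimates on complex lines. The homogeneous part of $G$ of degree $k$ is bounded by $(R|z|)^k$, and $G$ is $2R$-Lipschitz for $|z|\le1/(2R)$. On $U_{j+1}$ we have $|p|\le1/(4R)$ and $|z|\le1/(2R)$. The error is therefore at most $2R\eta_j+4^{-K^2}$. Computing each coefficient to within $\eta_0/(D_{j+1}+1)^m$ adds at most $\eta_0$.

If $|p|\le e^b$ on the complex unit polydisc, with $b\geq1$, the same estimates bound the polynomials of level $j+1$ there by $e^{K^4b}$. By induction, all coefficients have $K^{O(n)}$ bits.

We obtain $\tilde G\circ p$ by interpolation on a regular grid of $(D_{j+1}+1)^m$ points of $[0,1]^m$. Values accurate to $K^{O(n)}$ bits suffice. The value at a grid point $\theta$ is the sum of the first $K^2+1$ Taylor coefficients of $x\mapsto G(xp(\theta))$. This function is analytic and bounded by $1$ on a disc of radius $\exp(-K^{O(n)})$. Finite differences at $K^2+1$ real points, with spacing $\exp(-K^{O(n)})$ and $K^{O(n)}$ bits of precision, give those coefficients. □

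### 4.6 Charts

A *chart* is a pair of polynomials $(p,q)$ such that
$$|\log P_\theta(w)-p(\theta)|\le e^{-K^2/2}\quad\text{whenever }\theta\in\Omega\text{ and }q(\theta)\le1 .$$
It *covers* the points at which $q\le1$. We now construct a chart from the base point $\theta^0$.

Say that a word $u$ has level $j$ if all the functions $\log M_u(x,y)$ do. Define
$$h_u(x,y)=\log\frac{M^\theta_u(x,y)}{M^\theta_u(1,1)}-\log\frac{M^{\theta^0}_u(x,y)}{M^{\theta^0}_u(1,1)} .$$
By (F1), $|h_u|\le4K$ on $\Omega$. All sums below have $O(L)$ terms, so $h_u$ has the same level as $u$. Numerical products of nonnegative matrices are computed in floating point, where relative errors only add.

*Letters.* Applying $\log(1+z)$ to the functions of level $0$ gives every letter level $1$.

*Two words.* If $u$ and $v$ have level $j$, then $uv$ has level $j+1$. Indeed, $\log M_{uv}(x,y)$ is the sum of $\log M_u(1,1)$, $\log M_v(1,1)$, a constant, and
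$$\log\sum_k\pi_k\exp\big(h_u(x,k)+h_v(k,y)\big),$$
where $\pi$ is the probability vector proportional to $M_u^{\theta^0}(x,k)M_v^{\theta^0}(k,y)$. The last expression is an admissible function of $(h_u,h_v)$.

*Wide words.* Call a nonempty word $u$ *$r$-wide* if $v_r(M_u^{\theta^0})\ge e^{-2K^2}$. Every nonempty word is $1$-wide, and none is $(n+1)$-wide. We give an $r$-wide word $u$ level $4(n+1-r)+1$, by recursion downward from $r=n$.

Scan $u$, computing $v_{r+1}$ of the current block at $\theta^0$ with negligible error. End the block as soon as the computed value is below $2^{-2K^2}$. This gives $u=u_1\cdots u_Nu'$, where:

* $v_{r+1}(M^{\theta^0}_{u_t})\le e^{-K^2}$ for every $t$;
* each $u_t$ without its last letter is empty or $(r+1)$-wide;
* $u'$ is empty or $(r+1)$-wide.

Treat the $(r+1)$-wide words recursively. One more level gives the blocks $u_t$.

If $N\geq1$, put $d_N=\mathbf 1$ and $d_{t-1}=M^{\theta^0}_{u_t}d_t$. The matrix with entries $M^{\theta^0}_{u_t}(x,y)d_t(y)/d_{t-1}(x)$ is stochastic, and its entries are at least $e^{-4K}/n$. Round it to a dyadic stochastic matrix $P_t$ with negligible relative error. By (F2) and (F3), these matrices satisfy the hypotheses of Lemma 7. We have the exact identity
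$$M^\theta_{u_t}=\frac{M^\theta_{u_t}(1,1)}{M^{\theta^0}_{u_t}(1,1)}\ \mathrm{diag}(d_{t-1})\,P_t^h\,\mathrm{diag}(d_t)^{-1},\tag{4}$$
where $h_t$ is $h_{u_t}$ plus a negligible constant array.

One step applies $f$ to $h$, and running sums give $\Phi$. A step of the next level applies $G$ to $(h,\Phi)$. By (4) and Lemma 7(a), this gives the word $u_1\cdots u_N$. A fourth level appends $u'$, completing the recursion.

Apply this construction to $\vdash w\dashv$ with $r=1$. Let $p$ be the stored polynomial of $\log P_\theta(w)$, and let
$$q=\sum_i(4Rp_i)^{2K},$$
where $p_i$ ranges over the stored polynomials of all inputs to all steps.

**Lemma 9** *For every word $w$ and base point $\theta^0$, the pair $(p,q)$ is a chart. Its degrees and coefficient lengths are $K^{O(n)}$, and it is computed in time $LK^{O(nm)}$.*

*Proof.* If $\theta\in\Omega$ and $q(\theta)\le1$, then $\theta\in U_J$, where the error of $p$ is at most $\eta_J$. The words treated at each of the $n$ depths of the recursion are disjoint. The time bound therefore follows from Lemmas 7(c) and 8. □

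It remains to show that few charts are needed.

**Lemma 10** *For integers $D,Q\ge2$, any set $S\subseteq\Omega$ can be partitioned into $(D^mQ)^{O(m)}$ parts so that every polynomial $p$ of degree at most $D$ varies on each part by at most $Q^{-1}\sup_S|p|$.*

*Proof.* The restrictions of these polynomials to the closure of $S$ form a space of dimension $d\le(D+1)^m$. Choose $d$ points $\theta^i$ of the closure that maximize the absolute evaluation determinant of a basis. By Cramer's rule, there are polynomials $\ell_i$ with $|\ell_i|\le1$ on $S$ such that $p=\sum_ip(\theta^i)\ell_i$ on $S$ for every $p$.

Partition $S$ by the signs of $\ell_i-k/(dQ)$, for all $i$ and all integers $|k|\le dQ$. Each $\ell_i$ varies by at most $1/(dQ)$ on a part. Theorem 1 bounds the number of parts. □

**Lemma 11** *If $w$ is $(\Pi,B)$-uniform, then $\Omega$ has a partition into at most*
$$|\Pi|\,B^{O(nm)}K^{O(n^2m^2)}$$
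*cells with the following property. Whenever a base point $\theta^0$ is close to a point $\theta^1$, the chart constructed from $\theta^0$ covers the whole cell of $\theta^1$.*

*Proof.* Obtain $\Pi_0$ by refining $\Pi$ according to the integer parts of the logarithms of the coordinates. Obtain $\Pi_{j+1}$ by applying Lemma 10 to each cell of $\Pi_j$, with $D=D_J$ and $Q=BK^{c_2}$ for a large integer constant $c_2$. These partitions do not depend on the base point, and $\Pi_J$ has the stated size.

Let $S_j$ be the cell of $\theta^1$ in $\Pi_j$. We prove by induction that $S_j\subseteq U_j$. Assuming this for $j$, we claim that every input to a step of level $j$ is negligible at $\theta^1$ and is bounded by $BK^{O(1)}$ on $S_j$.

For inputs of level $0$ this follows from the definition of $\Pi_0$. For the inputs $h_u$ and $h$ it follows from closeness and (F1).

The remaining inputs are the arrays $\Phi$ belonging to an $r$-wide word $u$. The corresponding $h$ was an input at level $j-1$, so $|h|<1/R$ on $U_j$. At $\theta^1$, the bound $|\Phi|=O(N|h|)$ is negligible.

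Now let $\theta\in S_j$. By (F2) and closeness, $u$ avoids $F_{\theta^1,r}$. By uniformity it splits into at most $B+2$ pieces, each a single letter or a word avoiding $F_{\theta,r}$. Hence the sequence $u_1,\dots,u_N$ splits into $O(B)$ intervals, each consisting of one block or lying within an avoiding piece.

One block changes $\Phi$ by at most $1$. Within an avoiding piece, every factor has $v_r\ge e^{-4K^2}$ at $\theta$. By (4) and (F3), Lemma 7(b) applies to such an interval. Therefore $|\Phi|\le BK^{O(1)}$, proving the claim.

The stored polynomials of the inputs are thus bounded by $BK^{O(1)}$ on $S_j$ and by $2\eta_j$ at $\theta^1$. By the choice of $Q$, they are bounded by $1/(8R)$ on $S_{j+1}$. This gives $S_{j+1}\subseteq U_{j+1}$.

There are at most $e^K$ inputs in all, so $q\le e^K4^{-K}\le1$ on $S_J$. □

### 4.7 The training algorithm

*Proof of Theorem 5.* Let $\Theta\subseteq\Omega$ be the set of models of the required class whose coordinates are all at least $2^{-K}$. For each of the three classes, $\Theta$ is defined by $m^{O(1)}$ conditions of degree at most two, since the two subclasses only require certain $2\times2$ minors to vanish.

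In each class a model is specified by a list of probability vectors. The likelihood is a polynomial in their entries, with nonnegative coefficients and degree at most $2L+1$. Mixing each vector with the uniform one, with weight $\epsilon/(20L+10)$, gives a model in $\Theta$ and retains a fraction $1-\epsilon/10$ of the likelihood. It therefore suffices to optimize over $\Theta$.

The algorithm keeps a list of charts, initially empty.

1. Use Theorem 2 to decide whether some $\theta^1\in\Theta$ has $q(\theta^1)>1$ for every chart in the list.
2. If so, compute a rational $\theta^0\in\Omega$ close to such a point, add the chart constructed from $\theta^0$, and return to step 1.
3. Otherwise the charts cover $\Theta$. For each chart, maximize $p$ on $\Theta\cap\{q\le1\}$ to within $\epsilon/10$, by binary search and Theorem 2.
4. Take the best point found, round its probability vectors to $O(K)$ bits with relative error at most $e^{-K}$, and output the model.

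By Lemma 9, the output is correct whenever the algorithm stops.

Suppose $w$ is $(\Pi,B)$-uniform, and let $H$ be the number of cells in Lemma 11. Each new chart covers the whole cell of a previously uncovered point. Hence at most $H$ charts are constructed, and the total time is at most
$$HLK^{O(nm)}+(HK^n)^{O(m)} .$$
On the event of Lemma 6, this gives the bounds stated in (a) and (b).

Every word of length at most $L$ is uniform for the trivial partition with $B=L+1$. So the algorithm always stops, in time $\exp(O(K^4\log K))$. The exceptional event has probability at most $e^{-K^5}$ and contributes $O(1)$ to the expectation. □

We obtain a finite and tractable form of identification for stochastic regular grammars. Neither unambiguity nor a lower bound on the production probabilities is needed.

**Corollary 12** *Let $D$ be the distribution of a stochastic regular grammar with $n$ nonterminals and mean sentence length at most $\ell$, counting the marker. Given $n$, $\ell$, $\epsilon$ and independent sentences from $D$, one can find a grammar with $n$ nonterminals that is within total variation distance $\epsilon$ of $D$ with probability at least $9/10$. The expected time is*
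$$\frac{\ell}{\epsilon^2}\,\big(m+\log(\ell/\epsilon)\big)^{O(n^2m^3)} .$$

*Proof.* Draw $N=\lceil Cm(m+\log(\ell/\epsilon))/\epsilon^2\rceil$ sentences, for a large constant $C$. Give up if their total length exceeds $L=\lceil20N\ell\rceil$, which has probability at most $1/20$. Otherwise apply Theorem 5(a) to their concatenation, with accuracy $1/2$.

The output has at least half the likelihood of the true grammar, and belongs to a fixed set of $e^{O(mK)}$ grammars. Let $D'$ be the distribution of one of these, at distance more than $\epsilon$ from $D$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $D'$ has at least half the true likelihood is at most
$$\sqrt2\,\Big(\sum_u\sqrt{D(u)D'(u)}\Big)^N\le\sqrt2\,e^{-N\epsilon^2/2}.$$
A union bound completes the proof. □

## 5 Remarks

Theorems 3 and 5 concern the same optimization problem and differ only in where the data come from. Together they show, under the Exponential Time Hypothesis, that stochastic examples reduce the computation needed to fit a model. The algorithm needs no description of the true process, which in case (b) need not be computable or belong to any countable family.

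The power of the logarithm is large, and we do not claim that the algorithm is practical. Nevertheless, for a fixed alphabet and fixed $\epsilon$, the expected time remains $L^{1+o(1)}$ when the source and the model have up to $(\log L)^{1/9}$ states. Polynomial dependence on the number of states is unlikely, in view of [13].

Several ingredients have earlier counterparts. Barvinok [3] approximates partition functions by truncating the Taylor series of their logarithms in zero-free regions. Li and Schmidt [14] fit mixtures of Gaussians by combining piecewise polynomial approximation with algorithms for polynomial inequalities. Our recursion of bounded depth resembles Simon's factorization forests [18]. Lemma 13 below is a quantitative relative of the decomposition theorems of Blackwell, Cohn, and Sonin for inhomogeneous Markov chains; see [19].

Three questions are left open. Our lower bound lets the alphabet grow, and we have not proved one for a fixed alphabet and a growing number of states. Our algorithm approximates zero probabilities by small positive ones, so it does not solve the variant in which specified transitions are forbidden. Finally, the argument depends on products of matrices, and we do not know whether an analogue holds for stochastic context-free grammars.

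## 6 Appendix

Here we prove Lemma 7. We first attach to the Markov chain with transitions $P_t$ a label in $\{1,\dots,r\}$ that rarely changes. We then analyze the stretches on which the label is constant.

### 6.1 Labels

**Lemma 13** *Under the hypotheses of Lemma 7, one can compute in time $NK^{O(n)}$ a Markov chain $(X_t,I_t)_{0\le t\le N}$, stochastic $n\times r$ matrices $c_t$, probability vectors $\mu_t^i$, and numbers $\rho_t\in[0,1]$ with $\sum_t\rho_t\le K^{O(1)}$, such that the following hold.*

*(i) At each step, $I_t$ is drawn from $c_t(X_t,\cdot)$. If the chain is started at time $a$ from $X_a=x$, with $I_a$ drawn in this way, then $X$ is a Markov chain with transitions $P_{a+1},P_{a+2},\dots$.*

*(ii) The probability of moving from $(x,i)$ to $(y,i)$ at step $t$ is at least $(1-\rho_t)\mu_t^i(y)$.*

*All these numbers are rationals of $K^{O(1)}$ bits.*

*Proof.* For $t<N$ let $\sigma_t=1-V_r(P_tP_{t+1})$. Submultiplicativity, applied separately to odd and even $t$, gives $\sum_t\sigma_t\le6K^2$. Put
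$$\omega=4^{-K},\qquad\kappa_t=2n^2\sigma_t+\omega,\qquad\beta_t=\min(1,13n^2\kappa_t),\qquad\beta_N=1 .$$
We first find stochastic matrices $c_{t-1}$ and $q_t$, of sizes $n\times r$ and $r\times n$, such that
$$P_t\ge(1-\beta_t)c_{t-1}q_t\quad\text{entrywise.}\tag{5}$$
If $\beta_t=1$ they are arbitrary, as is $c_N$. Suppose $\beta_t<1$, and write $\sigma,\kappa$ for $\sigma_t,\kappa_t$.

*Finding almost disjoint rows.* Choose rows $p_1,\dots,p_r$ of $P_t$ such that the vectors $\nu_i=p_iP_{t+1}$ satisfy $\|\nu_1\wedge\dots\wedge\nu_r\|_1=1-\sigma$. This norm is at most the probability that independent draws from the $\nu_i$ are distinct. Hence $\langle\nu_i,\nu_k\rangle\le\sigma$ for $i\ne k$. Also $\|p_1\wedge\dots\wedge p_r\|_1\ge1-\sigma\ge1/2$.

Euclidean distance to a span is a ratio of Euclidean norms of wedge products. So every row of $P_t$ is within $2^{n+1}e^{-K^2/2}\le\omega^2$ of the span of the $p_i$. Likewise, every row of $P_{t+1}$ is within $\omega^2$ of the span of the $\nu_i$.

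The Gram matrix of the $\nu_i$ has least eigenvalue at least $1/n-n\sigma\ge1/(2n)$. The projection of a row $P_{t+1}(y,\cdot)$ onto their span has squared norm at least $1/(2n)$. Thus some $k=k(y)$ satisfies $\langle P_{t+1}(y,\cdot),\nu_k\rangle\ge1/(2n^2)$. For $i\ne k(y)$ it follows that
$$\sigma\ge\langle\nu_i,\nu_{k(y)}\rangle\ge p_i(y)/(2n^2).$$
Consequently the sets $S_i=\{y:p_i(y)>\kappa\}$ are disjoint, and $p_i(S_i)\ge1-n\kappa$.

*Bounding the other rows.* Write a row $a$ of $P_t$ as $\sum_i\lambda_ip_i+e$, with $\|e\|_2\le\omega^2$. The matrix $(p_i(S_k))$ is within $2n\kappa$ of the identity. Summing over each $S_k$ therefore gives $\|\lambda\|_1\le2$ and
$$\sum_k|\lambda_k-a(S_k)|\le5n\kappa .$$
Since $\sum_k\lambda_k\ge1-n\omega^2$, we also have $\sum_ka(S_k)\ge1-6n\kappa$.

For $y\in S_k$, the number $p_k(y)$ is the largest of the $p_i(y)$ and exceeds $\omega$. Hence
$$a(y)\ge\big(a(S_k)-6n\kappa\big)p_k(y).$$
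Let $q_t(k,\cdot)$ be $p_k$ conditioned on $S_k$. Then $a$ dominates the combination of these rows with coefficients $(a(S_k)-6n\kappa)_+\,p_k(S_k)$. The coefficients sum to at least $1-13n^2\kappa$. Normalizing them gives the corresponding row of $c_{t-1}$ and proves (5).

*Matching consecutive labels.* By (5), $\|P_t-c_{t-1}q_t\|\le2\beta_t$. The Lipschitz property and submultiplicativity of $V_r$ give, for $t<N$,
$$|\det(q_tc_t)|\ge1-\gamma_t,\qquad\text{where }\gamma_t=\sigma_t+2n(\beta_t+\beta_{t+1}).$$
Expanding the determinant along a row shows that every row of the stochastic matrix $q_tc_t$ has an entry of at least $1-\gamma_t$.

If $\gamma_t\le1/3$, these entries lie in distinct columns. Otherwise independent draws from the rows would collide with probability at least $(1-\gamma_t)^2>\gamma_t$. Permuting the columns of $c_t$ and the rows of $q_{t+1}$, for $t=1,2,\dots$ in turn, we put these entries on the diagonal.

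For such $t$, let $\rho_t=\beta_t+\gamma_t$, and let $\mu_t^i(y)$ be proportional to $q_t(i,y)c_t(y,i)$. For all other $t$, including $N$, let $\rho_t=1$ and choose $\mu_t^i$ arbitrarily. Then $\sum_t\rho_t\le K^{O(1)}$.

*The chain.* At step $t$, from $(x,i)$, draw $y$ from the probability vector
$$P_t(x,\cdot)-(1-\beta_t)(c_{t-1}q_t)(x,\cdot)+(1-\beta_t)q_t(i,\cdot),$$
and then draw the new label from $c_t(y,\cdot)$. Averaging over $i$ with weights $c_{t-1}(x,i)$ gives (i), and (5) gives (ii). Apart from the permutations, each number is computed by rational arithmetic from a bounded number of consecutive matrices $P_t$. □

### 6.2 A constant label

**Lemma 14** *Let $\mu_1,\dots,\mu_N$ be probability vectors. For complex $h$ with $|h|$ below an absolute constant, there are analytic scalars $f_t(h)$ and vectors $\varphi_t(h)$, real for real $h$ and of size $O(|h|)$, such that*
$$\sum_y\mu_t(y)e^{h_t(x,y)+\varphi_t(y)}=e^{f_t+\varphi_{t-1}(x)} .\tag{6}$$
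*Moreover, let $Y_a$ and $Y_b$ be fixed, and let the $Y_t$ for $a<t<b$ be independent with laws $\mu_t$. Then*
$$\mathbf E\exp\sum_{a<t\le b}\big(h_t(Y_{t-1},Y_t)-f_t\big)=e^{O(|h|)} .\tag{7}$$

*Proof.* For $|h|,|\varphi|<1/2$, put
$$T_t(\varphi)(x)=\log\sum_y\mu_t(y)e^{h_t(x,y)+\varphi(y)} .$$
The sum has real part at least $e^{-1}\cos1$, so this function is analytic and uniformly bounded. The map
$$\bar T_t(\varphi)=T_t(\varphi)-T_t(\varphi)(1)\mathbf 1$$
vanishes when $h=0$. By the Schwarz lemma and Cauchy's estimates, it has size $O(|h|)$ and is $O(|h|)$-Lipschitz on $|\varphi|\le1/4$. For small $|h|$ it is therefore a $1/2$-contraction of that ball.

Define $\varphi_N=0$, $\varphi_{t-1}=\bar T_t(\varphi_t)$, and $f_t=T_t(\varphi_t)(1)$. These satisfy (6) and the size bounds.

Run the same recursion from $\varphi'_{b-1}=h_b(\cdot,Y_b)$, obtaining $\varphi'_t$ and $f'_t$. Then
$$\mathbf E\exp\sum_{a<t\le b}h_t(Y_{t-1},Y_t)=\exp\Big(\varphi'_a(Y_a)+\sum_{a<t<b}f'_t\Big).$$
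By contraction, $|f'_t-f_t|=O(2^{t-b}|h|)$. Summing proves (7). □

### 6.3 Proof of Lemma 7

Take the chain of Lemma 13. By (ii), it can be realized as follows. Independently of the past, step $t$ is *regular* with probability $1-\rho_t$. A regular step keeps the label $i$ and draws $X_t$ from $\mu_t^i$. An irregular step uses the remaining transition probabilities.

Apply Lemma 14 to each label $i$, obtaining $f_t^i$ and $\varphi_t^i$. For an array $\psi=(\psi_t^i)$, with $\psi_0^i=0$, define
$$G_{xy}(h,\psi)=\log\mathbf E\Big[\exp\sum_{t=1}^N\big(h_t(X_{t-1},X_t)-f_t^{I_t}(h)+\psi_t^{I_t}-\psi_{t-1}^{I_t}\big)\,\Big|\,X_0=x,\ X_N=y\Big].$$

*Admissibility and part (a).* Let $k$ be the number of irregular steps. Condition further on their times, on the pairs $(X,I)$ just before and after each of them, and on the pairs at times $0$ and $N$.

On each maximal stretch of regular steps, the label is constant, the interior states are independent, and the terms in $\psi$ telescope. By (7), the conditional expectation is $e^\Lambda$, where $|\Lambda|\le C(k+1)|(h,\psi)|$ for an absolute constant $C$.

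Given $X_0=x$, the event $X_N=y$ has probability at least $e^{-5K}$. Hence
$$\mathbf E[e^{k+1}\mid X_0=x,X_N=y]\le e^{\Gamma},\qquad\text{where }\Gamma=5K+1+2\sum_t\rho_t\le K^{O(1)} .$$
If $R\ge4C\Gamma$ and $|(h,\psi)|<1/R$, Jensen's inequality gives
$$|\mathbf Ee^\Lambda-1|\le\mathbf Ee^{(k+1)/4\Gamma}-1\le e^{1/4}-1<1/2,$$
with all expectations conditional on $X_0=x$ and $X_N=y$. Thus $G$ is admissible. When $\psi=\Phi(h)$, the exponent in its definition is $\sum_t(h_t(X_{t-1},X_t)-f_t^1)$. This proves (a).

*Part (b).* A single step changes $\Phi$ by at most $1$, and only $K^{O(1)}$ steps have $\rho_t>1/2$. It therefore suffices to treat an interval with $a\ge1$ and $\rho_t\le1/2$ for $a\le t\le b$. Put
$$Q=P^h_{a,b},\qquad\Delta_i=\sum_{a<t\le b}f_t^i .$$

Since $\rho_a\le1/2$, Lemma 13 gives, for each $i$, a state $x$ with $c_a(x,i)\ge1/2$. Start there, and keep only the paths with initial label $i$ and all steps regular. Iterating (6) yields
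$$\|Q\|\ge\tfrac12\,e^{\Delta_i-1}\prod_{a<t\le b}(1-\rho_t)\ge\exp\big(\Delta_i-K^{O(1)}\big).\tag{8}$$

To bound $V_r(Q)$, run $r$ independent copies $(X^j,I^j)$ of the chain from given distinct states at time $a$. Let $\mathcal A_t$ be the event that no two copies occupy the same $X$-state at any time up to $t$. Apply the Cauchy–Binet formula and bound each determinant by a permanent. This shows that $V_r(Q)$ is at most the maximum, over starting states, of
$$\mathbf E\Big[\mathbf 1_{\mathcal A_b}\exp\sum_j\sum_{a<t\le b}h_t(X^j_{t-1},X^j_t)\Big].$$
Define
$$Z_t=\mathbf 1_{\mathcal A_t}\exp\Big(\sum_j\varphi_t^{I_t^j}(X_t^j)+\sum_{a<\tau\le t}\Big(\sum_jh_\tau(X^j_{\tau-1},X^j_\tau)-\sum_if_\tau^i\Big)\Big).$$
Always $Z_t\le e^{O(n/R)}Z_{t-1}\le(1+1/n)Z_{t-1}$. Condition on the past and on which of the $r$ steps at time $t$ are regular. There are three cases.

* All steps are regular and the labels are distinct. Each label then occurs once, and (6) shows that the expectation of $Z_t$ is at most $Z_{t-1}$.
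* All steps are regular and two labels agree. Those two copies collide with probability at least $1/n$, so the expectation is at most $(1-1/n)(1+1/n)Z_{t-1}$.
* Some step is irregular. This has probability at most $r\rho_t$, and $Z_t\le2Z_{t-1}$.

Thus $\mathbf EZ_t\le(1+r\rho_t)\mathbf EZ_{t-1}$, and therefore
$$V_r(Q)\le\exp\Big(\sum_i\Delta_i+K^{O(1)}\Big).$$
Together with (8), this gives
$$e^{-5K^2}\le v_r(Q)\le\exp\Big(\min_i\Delta_i-\max_i\Delta_i+K^{O(1)}\Big).$$
Since $\Phi_b^i-\Phi_a^i=\Delta_i-\Delta_1$, part (b) follows.

*Part (c).* The $f_t^i$ are computed by the contracting recursion of Lemma 14. At real arguments, the expectation defining $G_{xy}$ is a ratio of nonnegative combinations of entries of two products of $N$ nonnegative $nr\times nr$ matrices. Both computations need only $b+K^{O(1)}$ bits of precision. This completes the proof of Lemma 7. □
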